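# A short proof of the functional expansions of plug-in density estimators for invertible moving average processes

Claude

*Autonomous unpublished manuscript*

Schick and Wefelmeyer (2004b) obtained stochastic expansions, in $L_1$ and in $C_0(\mathbb R)$, for a plug-in estimator of the stationary density of an invertible moving average process of fixed order $q\ge1$. We give a short proof of both expansions, based on one elementary bound for the empirical characteristic function of the residuals. The proof also works under weaker assumptions. We require a $n^{1/2}$-consistent parameter estimator, a centered probability kernel with bounded variation and finite variance, and a bandwidth with $n^{-1/2}\log n\ll b\ll n^{-1/4}$. The innovation density $f$ must have finite variance and be absolutely continuous with $\int(1+|x|)|f'(x)|\,dx<\infty$. For $C_0(\mathbb R)$ we also require $f'\in L_2$.

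*AMS subject classifications.* 62G07, 62G20, 62M10.

*Key words and phrases.* Convolution estimator, empirical characteristic function, residuals, functional central limit theorem.

## 1. Introduction

A density that is known to be a convolution can often be estimated at the rate $n^{-1/2}$. For independent observations this goes back to Frees (1994). Giné and Mason (2007) prove functional limit theorems in that setting, and Chesneau, Comte and Navarro (2013) use Fourier methods to bound the $L_2$-risk.

The stationary density of a moving average process is such a convolution, but the innovations must be replaced by residuals. Saavedra and Cao (1999) and Schick and Wefelmeyer (2004a) treat first-order processes at a fixed point. Schick and Wefelmeyer (2004b), cited below as SW, allow any fixed order and obtain expansions in $L_1$ and $C_0(\mathbb R)$. These are their Theorems 3 and 4. Other convolution estimators have since been studied in larger models. Schick and Wefelmeyer (2007, 2008) consider infinite-order linear processes; the sup-norm result of the 2007 paper assumes a fourth moment and rests on $L_2$-rates for residual-based kernel estimators. Truquet (2016) uses coupling and martingale arguments for location-scale time series and obtains uniformity on compact intervals.

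Our aim is a simpler proof of Theorems 3 and 4 of SW. The model is

$$X_t=\varepsilon_t+\vartheta_1\varepsilon_{t-1}+\dots+\vartheta_q\varepsilon_{t-q},$$

with independent innovations of density $f$, not necessarily centered. For $\tau\in\mathbb R^q$ put $\tau_0=1$ and $P_\tau(z)=\sum_{i=0}^q\tau_iz^i$, and let $\alpha_s(\tau)$ be the coefficient of $z^s$ in $1/P_\tau(z)$. Throughout, $q\ge1$, $\vartheta_q\ne0$, and $P_\vartheta$ does not vanish for $|z|\le1$. The data are $X_{-r+1},\dots,X_n$, where $r=r_n$ is any sequence of nonnegative integers. Given an estimator $\hat\vartheta$, a kernel $k$ and a bandwidth $b=b_n$, put $k_b(x)=k(x/b)/b$ and

$$\hat\varepsilon_j=\sum_{s=0}^{j+r-1}\alpha_s(\hat\vartheta)X_{j-s},\qquad \hat f(x)=\frac1n\sum_{j=1}^nk_b(x-\hat\varepsilon_j).$$

SW estimate the density $g$ of $X_0$ by

$$\hat g(x)=\int\!\cdots\!\int\hat f\Big(x-\sum_{i=1}^q\hat\vartheta_iy_i\Big)\hat f(y_1)\cdots\hat f(y_q)\,dy_1\cdots dy_q.\tag{1.1}$$

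With $V(x)=1+|x|$, our assumptions are as follows.

- **(F)** The density $f$ has finite variance and is absolutely continuous with $\|Vf'\|_1<\infty$.
- **(K)** The kernel $k$ is a probability density of bounded variation with mean zero and finite variance.
- **(B)** $nb^4\to0$ and $nb^2/(\log n)^2\to\infty$.
- **(E)** $\hat\vartheta-\vartheta=O_p(n^{-1/2})$.

For the sup-norm we add $f'\in L_2$. The hypotheses of SW imply ours; see Remarks 1 and 2.

SW first derive rates for $\hat f$ in $L_1$ and $L_2$, with and without weights, by Taylor expansions involving up to three derivatives of the kernel. They prove tightness with a separate compactness criterion for each space. For the sup-norm they also expand the residual empirical distribution function. We need none of these steps. The reason is that a complex exponential of a residual is bounded by one at every frequency, so that Azuma's inequality applies to it directly. The resulting bound disposes of the nonlinear part of $\hat g$ in both norms. The linear part is a smoothed average of differentiable $L_1$-valued functions of $\hat\vartheta$, and the ergodic theorem gives its expansion. A second use of the bound carries this expansion over to the sup-norm.

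Several ingredients are borrowed. From SW we keep the multilinear expansion of (1.1), the use of $g''$ to bound the bias, and the use of tightness to remove the kernel. The linear part is the familiar projection of Hoeffding (1948). Restricting a $n^{1/2}$-consistent estimator to a grid is a device of Le Cam, used for time series by Kreiss (1987). Splitting a residual average into a martingale and a compensator is standard; see Koul (1996) and SW. Logarithmic bounds for the empirical characteristic function of independent observations are in Csörgő and Totik (1983) and Neumann and Reiß (2009, Theorem 4.1).

Section 2 proves the bound for the characteristic function. Sections 3 and 4 contain the results in $L_1$ and $C_0(\mathbb R)$. Section 5 deduces a Gaussian limit for $n^{1/2}(\hat g-g)$ when $\hat\vartheta$ is asymptotically linear with martingale difference summands.

## 2. Estimation of the innovation characteristic function

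Besides elementary Fourier analysis, the proofs of our two theorems use three classical facts.

1. *Azuma's inequality* (Azuma, 1967). Real martingale differences $Y_j$ with $|Y_j|\le a$ satisfy $P(|Y_1+\dots+Y_n|>x)\le2\exp(-x^2/(2na^2))$ for $x>0$.
2. *The Hilbert space central limit theorem* (Ledoux and Talagrand, 1991, Chapter 10). If $Y_j$ are i.i.d. and centered in a separable Hilbert space, with $E\|Y_1\|^2<\infty$, then $n^{-1/2}\sum_{j=1}^nY_j$ converges in distribution to a centered Gaussian element.
3. *The mean ergodic theorem.* If $Y_j$ are stationary and ergodic in a separable Banach space, with $E\|Y_1\|<\infty$, then $E\|n^{-1}\sum_{j=1}^nY_j-EY_1\|\to0$. This follows from the scalar case by approximation with simple functions.

We write $\mathcal Fh(t)=\int e^{\iota tx}h(x)\,dx$, with $\iota$ the imaginary unit, and $\varphi=\mathcal Ff$. A dot denotes the gradient in $\tau$. Constants $C$ may change from line to line but depend on neither $n$ nor $t$.

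Choose a closed ball $\Theta$ centered at $\vartheta$ and a number $\rho\in(0,1)$ such that, for all $\tau\in\Theta$, we have $\tau_q\neq0$ and $P_\tau(z)\ne0$ for $|z|\le1/\rho$. By (E) we may assume that $\hat\vartheta\in\Theta$. Cauchy's estimates for $1/P_\tau$ and its gradient give $|\alpha_s(\tau)|+|\dot\alpha_s(\tau)|\le C_*\rho^s$ on $\Theta$, for some constant $C_*$. Define

$$\varepsilon_j(\tau)=\sum_{s=0}^\infty\alpha_s(\tau)X_{j-s},\qquad e_j(\tau)=\sum_{s=0}^{j+r-1}\alpha_s(\tau)X_{j-s},\qquad W_j=C_*\sum_{s=0}^\infty\rho^s|X_{j-s}|.$$

Then $\varepsilon_j(\vartheta)=\varepsilon_j$ and $e_j(\hat\vartheta)=\hat\varepsilon_j$. The sequence $W_j$ is stationary and square-integrable. Almost surely, $\varepsilon_j(\cdot)$ and $e_j(\cdot)$ are continuously differentiable on $\Theta$, and

$$|\varepsilon_j(\tau)|+|\dot\varepsilon_j(\tau)|\le W_j,\qquad|e_j(\tau)|+|\dot e_j(\tau)|\le W_j,\qquad|e_j(\tau)-\varepsilon_j(\tau)|\le\rho^jW_0.\tag{2.1}$$

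Let $\mathcal A_j=\sigma(\varepsilon_s:s\le j)$. Because $\alpha_0\equiv1$, both $e_j(\tau)-\varepsilon_j$ and $\dot\varepsilon_j:=\dot\varepsilon_j(\vartheta)$ are $\mathcal A_{j-1}$-measurable.

The functions $f(x)$, $xf(x)$ and $k(x)$ are integrable and of bounded variation. Integration by parts therefore gives

$$|\varphi(t)|+|\varphi'(t)|\le\frac C{1+|t|},\qquad|\mathcal Fk(t)|\le\frac C{1+|t|}.\tag{2.2}$$

The errors that we need to control are

$$D_i(\tau,t)=\frac1n\sum_{j=1}^ne^{\iota\tau_it\,e_j(\tau)}-\varphi(\tau_it),\qquad D(t)=\max_{0\le i\le q}|D_i(\hat\vartheta,t)|.$$

**Lemma 1.** *Assume* (F) *and* (E). *For $m=1,2$ and nonrandom measurable functions $w_n\ge0$,*

$$\int\big(nD(t)^2\big)^mw_n(t)\,dt=O_p\Big(\int\log^m(2+|t|)\,w_n(t)\,dt\Big).$$

*Proof.* Let $\Theta_n=\{\tau\in\Theta:|\tau-\vartheta|\le Mn^{-1/2}\}$ and

$$\Omega_n=\Big\{\hat\vartheta\in\Theta_n,\ W_0\le M,\ \frac1n\sum_{j=1}^nW_j\le M\Big\}.$$

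Then $\sup_nP(\Omega_n^c)\to0$ as $M\to\infty$. By Fubini's theorem and Markov's inequality, it is enough to show for fixed $M$ that

$$E\big[\mathbf 1_{\Omega_n}\big(n|D_i(\hat\vartheta,t)|^2\big)^m\big]\le C\log^m(2+|t|),\qquad t\in\mathbb R,\quad 0\le i\le q.\tag{2.3}$$

In this proof, constants may depend on $M$.

Fix $t$ and $i$. Choose a nonrandom set $\mathcal N\subset\Theta_n$ of $N\le C(1+|t|)^q$ points such that each point of $\Theta_n$ is within $n^{-1/2}/(1+|t|)$ of $\mathcal N$. On $\Omega_n$, the function $D_i(\cdot,t)$ has Lipschitz constant at most $C|t|$ on $\Theta$, by (2.1) and (2.2). Hence

$$|D_i(\hat\vartheta,t)|\le\max_{\tau\in\mathcal N}|D_i(\tau,t)|+Cn^{-1/2}\quad\text{on }\Omega_n.$$

For $\tau\in\mathcal N$ put $s=\tau_it$ and $\Delta_j=e_j(\tau)-\varepsilon_j$. Then

$$D_i(\tau,t)=\frac1n\sum_{j=1}^ne^{\iota s\Delta_j}\big(e^{\iota s\varepsilon_j}-\varphi(s)\big)+\frac{\varphi(s)}n\sum_{j=1}^n\big(e^{\iota s\Delta_j}-1\big).$$

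By (2.1), $|\Delta_j|\le Mn^{-1/2}W_j+\rho^jW_0$. Since $s\varphi(s)$ is bounded, the second term has modulus at most $Cn^{-1/2}$ on $\Omega_n$.

Call the first term $Q(\tau)$. Since $\Delta_j$ is $\mathcal A_{j-1}$-measurable, $Q(\tau)$ is an average of martingale differences of modulus at most 2. Azuma's inequality for the real and imaginary parts gives $P(n|Q(\tau)|^2>u)\le4e^{-u/16}$. Therefore

$$P\Big(\max_{\tau\in\mathcal N}n|Q(\tau)|^2>16\log N+u\Big)\le4e^{-u/16},\qquad u>0.$$

The $m$-th moment of this maximum is thus at most $C(1+\log N)^m\le C\log^m(2+|t|)$. This proves (2.3). □

## 3. The expansion in $L_1$

For $\tau\in\Theta$ let $g_\tau$ be the density of $\sum_{l=0}^q\tau_l\varepsilon_l$. Let $p_{i,\tau}$ be the density of the same sum without its $i$-th term, and put $p_i=p_{i,\vartheta}$. Each $p_{i,\tau}$ is a mixture of translates of $f$ (if $i\ge1$) or of the density of $\tau_q\varepsilon_q$ (if $i=0$). It therefore belongs to $C_0(\mathbb R)$, the space of continuous functions vanishing at infinity, and is absolutely continuous with integrable derivative. It follows that $g=f*p_0$ has integrable derivatives $g'=f'*p_0$ and $g''=f'*p_0'$.

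Define $\dot g=(\dot g_1,\dots,\dot g_q)^\top$ and $\mu\in\mathbb R^q$ by

$$\dot g_\nu(x)=-E\Big[\varepsilon_\nu f'\Big(x-\sum_{l=1}^q\vartheta_l\varepsilon_l\Big)\Big],\qquad\mu=(1+\vartheta_1+\dots+\vartheta_q)E[\dot\varepsilon_1],$$

and set

$$\mathbb H_n(x)=\frac1n\sum_{j=1}^n\sum_{i=0}^q\big(p_i(x-\vartheta_i\varepsilon_j)-g(x)\big).$$

In the notation of SW, $\mathbb H_n=\mathbb H_{n,0}+\dots+\mathbb H_{n,q}$.

**Theorem 1.** *Under* (F), (K), (B) *and* (E),

$$\big\|\hat g-g-\mathbb H_n-(\hat\vartheta-\vartheta)^\top(\dot g-\mu g')\big\|_1=o_p(n^{-1/2}),$$

*and $n^{1/2}\mathbb H_n$ converges in distribution in $L_1$ to a centered Gaussian element.*

Abbreviate $\delta=\hat\vartheta-\vartheta$, $\Lambda=\dot g-\mu g'$ and $\mathbb L_n=\mathbb H_n+\delta^\top\Lambda$. Let $K$ be the random density obtained from (1.1) by replacing $\hat f$ with $k_b$. By (K) and (2.2),

$$\int uK(u)\,du=0,\qquad\int u^2K(u)\,du\le Cb^2,\qquad|\mathcal FK(t)|\le|\mathcal Fk(bt)\,\mathcal Fk(b\hat\vartheta_qt)|\le\frac C{(1+b|t|)^2}.\tag{3.1}$$

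Two of the convolution factors of $K$ are square-integrable, so $K\in C_0(\mathbb R)$. The same holds for $\hat g$, which is an average of $n^{q+1}$ translates of $K$.

The linear part of $\hat g$ is $K*S$, where

$$S=\frac1n\sum_{j=1}^n\Psi(\hat\vartheta,\hat\varepsilon_j),\qquad\Psi(\tau,y)=\sum_{i=0}^qp_{i,\tau}(\cdot-\tau_iy)-qg_\tau .$$

With $R_1=\hat g-K*S$ and $R_2=S-g-\mathbb L_n$ we have

$$\hat g-g-\mathbb L_n=R_1+K*R_2+(K*g-g)+(K*\mathbb L_n-\mathbb L_n).\tag{3.2}$$

We state the bounds for $R_1$ and $R_2$, deduce the theorem, and then prove the bounds.

**Lemma 2.** *Under* (F), (K), (B) *and* (E), *$\|R_1\|_\infty+\|R_1\|_1=o_p(n^{-1/2})$.*

**Lemma 3.** *Under* (F) *and* (E), *$\|R_2\|_1=o_p(n^{-1/2})$.*

*Proof of Theorem 1.* The Hilbert space with norm $\|Vh\|_2$ embeds continuously in $L_1$, since $1/V\in L_2$. The density $p_i$ is bounded and has a finite second moment, so

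$$E\|Vp_i(\cdot-\vartheta_i\varepsilon_1)\|_2^2\le E[V(\vartheta_i\varepsilon_1)^2]\,\|p_i\|_\infty\|V^2p_i\|_1<\infty .$$

The summands of $\mathbb H_n$ are i.i.d. and centered. The Hilbert space central limit theorem now gives the second assertion. Together with (E), it shows that $n^{1/2}\mathbb L_n$ is tight in $L_1$.

Write $\|\cdot\|$ for the $L_1$-norm. Since $\|K*h\|\le\|h\|$, the first two terms of (3.2) are $o_p(n^{-1/2})$ by Lemmas 2 and 3. Taylor's formula, Chebyshev's inequality and (3.1) give

$$\|K*g-g\|\le Cb^2\|g''\|,\qquad\|K*h-h\|\le\sup_{|u|\le b^{1/2}}\|h(\cdot-u)-h\|+Cb\|h\|.\tag{3.3}$$

The first bound is $o(n^{-1/2})$ by (B). The second tends to zero uniformly over $h$ in a compact set, because translations are isometries and $u\mapsto h(\cdot-u)$ is continuous. Tightness therefore gives $n^{1/2}\|K*\mathbb L_n-\mathbb L_n\|=o_p(1)$. □

*Proof of Lemma 2.* With $a_i=\varphi(\hat\vartheta_it)$ and $d_i=D_i(\hat\vartheta,t)$ we have

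$$\mathcal F\hat g(t)=\mathcal FK(t)\prod_{i=0}^q(a_i+d_i),\qquad\mathcal FS(t)=\prod_{i=0}^qa_i+\sum_{i=0}^qd_i\prod_{l\ne i}a_l.\tag{3.4}$$

Thus $\mathcal FR_1$ collects the terms of $\mathcal F\hat g$ with at least two factors $d_i$. As $|a_i|\le1$ and $|d_i|\le2$, (3.1) gives

$$|\mathcal FR_1(t)|\le CD(t)^2(1+b|t|)^{-2}.$$

The substitution $u=bt$ and (B) show that $\int\log^m(2+|t|)(1+b|t|)^{-2}\,dt=O(b^{-1}\log^mn)$. Apply Lemma 1 with $m=1$ and Fourier inversion, and then with $m=2$ and Plancherel's identity. In view of (B), this gives

$$\|R_1\|_\infty=O_p\Big(\frac{\log n}{nb}\Big)=o_p(n^{-1/2}),\qquad\|R_1\|_2^2=O_p\Big(\frac{\log^2n}{n^2b}\Big)=o_p(n^{-3/2}\log n).$$

For the $L_1$-norm a crude tail bound suffices. The function $R_1$ is a fixed linear combination of the probability densities $\hat g$, $K*g_{\hat\vartheta}$ and $n^{-1}\sum_jK*p_{i,\hat\vartheta}(\cdot-\hat\vartheta_i\hat\varepsilon_j)$, $0\le i\le q$. Each has second moment at most $C(1+n^{-1}\sum_j\hat\varepsilon_j^2)$, which is $O_p(1)$ by (2.1). With $A=n^{1/3}$ we obtain

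$$\|R_1\|_1\le(2A)^{1/2}\|R_1\|_2+A^{-2}\int x^2|R_1(x)|\,dx=O_p\big(n^{-7/12}(\log n)^{1/2}+n^{-2/3}\big).$$

This is $o_p(n^{-1/2})$. □

*Proof of Lemma 3.* We first check that $\Psi:\Theta\times\mathbb R\to L_1$ is continuously differentiable, with

$$\|\partial_y\Psi(\tau,y)\|_1\le C,\qquad\|\partial_\tau\Psi(\tau,y)\|_1\le C(1+|y|).\tag{3.5}$$

For $h\in L_1$ and $a\neq0$ put $h_{a,c}(x)=h((x-c)/a)/|a|$. Then $\|h_{a,c}\|_1=\|h\|_1$. The map $(a,c)\mapsto h_{a,c}$ is continuous into $L_1$, as one sees by approximating $h$ with continuous functions of compact support. Let $v(x)=f(x)+xf'(x)$, which is integrable by (F). By absolute continuity, the identities

$$\partial_cf_{a,c}=-(f')_{a,c}/a,\qquad\partial_af_{a,c}=-v_{a,c}/a$$

hold in integrated form at each $x$, and hence in $L_1$ by Fubini's theorem. Their right-hand sides are continuous, so $(a,c)\mapsto f_{a,c}$ is continuously differentiable into $L_1$.

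Now take $l=0$ if $i\ge1$, and $l=q$ if $i=0$. Then

$$p_{i,\tau}(\cdot-\tau_iy)=E[f_{\tau_l,c}]\quad\text{with}\quad c=\tau_iy+\sum_{s\in\{0,\dots,q\}\setminus\{i,l\}}\tau_s\varepsilon_s .$$

Likewise, $g_\tau=E[f_{1,c}]$ with $c=\sum_{s=1}^q\tau_s\varepsilon_s$. The integrands have derivatives of norm at most $C$ in $y$ and at most $C(1+|y|+\sum_{s=1}^q|\varepsilon_s|)$ in $\tau$. Dominated convergence gives continuous differentiability and (3.5). It also shows that $\dot g$ is the gradient of $g_\tau$ at $\vartheta$.

Put $Z_j(\tau)=\Psi(\tau,\varepsilon_j(\tau))$. This is a fixed function of $(\varepsilon_j,\varepsilon_{j-1},\dots)$, so the sequence $Z_j$ is stationary and ergodic. By (2.1) and (3.5), $Z_j$ is continuously differentiable with $\sup_\Theta\|\dot Z_j\|_1\le C(1+W_j)$, and

$$\Big\|S-\frac1n\sum_{j=1}^nZ_j(\hat\vartheta)\Big\|_1\le\frac{CW_0}n,\qquad\frac1n\sum_{j=1}^nZ_j(\vartheta)=g+\mathbb H_n.\tag{3.6}$$

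To find the mean of $\dot Z_1(\vartheta)$, differentiate the identity

$$E\Psi(\tau,\varepsilon_1+y)=\sum_{i=0}^qg_\tau(\cdot-\tau_iy)-qg_\tau$$

at $(\vartheta,0)$, as (3.5) permits. This gives $E\partial_\tau\Psi(\vartheta,\varepsilon_1)=\dot g$ and $E\partial_y\Psi(\vartheta,\varepsilon_1)=-\sum_{i=0}^q\vartheta_ig'$. Since $\dot\varepsilon_1$ is independent of $\varepsilon_1$, the chain rule yields $E\dot Z_1(\vartheta)=\dot g-\mu g'=\Lambda$.

For small $\eta>0$ let $\omega_j(\eta)=\sup_{|\tau-\vartheta|\le\eta}\|\dot Z_j(\tau)-\dot Z_j(\vartheta)\|_1$. On the event $|\delta|\le\eta$, whose probability tends to one, (3.6) and the mean value inequality give

$$\|R_2\|_1\le\frac{CW_0}n+|\delta|\,\Big\|\frac1n\sum_{j=1}^n\dot Z_j(\vartheta)-\Lambda\Big\|_1+\frac{|\delta|}n\sum_{j=1}^n\omega_j(\eta).$$

The second term is $o_p(n^{-1/2})$ by (E) and the ergodic theorem. The average in the third term has mean $E\omega_1(\eta)$, which tends to zero with $\eta$ by dominated convergence. Markov's inequality and (E) finish the proof. □

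**Remark 1.** Theorem 1 contains Theorem 3 of SW. They assume in addition a moment of order greater than two, a kernel with two continuous and integrable derivatives, growth conditions on $r$, and $nb^{8/3}\to\infty$. The last condition makes $nb^2\ge n^{1/4}$ eventually, and so implies the second half of (B).

In the manuscript version of SW, whose numbering we follow, that condition is misprinted as $nb^{8/3}\to0$; the proof of their Lemma 5 has the intended form. Some lower bound on $b$ is necessary, because $\|\hat g-g\|_1\to2$ as $b\to0$ with $n$ fixed.

## 4. The expansion in $C_0(\mathbb R)$

Lemma 2 already covers the sup-norm, and Lemma 3 controls the Fourier transform of $R_2$ on bounded sets. The only new task is to bound the high frequencies of $R_2$.

**Theorem 2.** *Assume* (F), (K), (B), (E) *and $f'\in L_2$. Then*

$$\big\|\hat g-g-\mathbb H_n-(\hat\vartheta-\vartheta)^\top(\dot g-\mu g')\big\|_\infty=o_p(n^{-1/2}),$$

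*and $n^{1/2}\mathbb H_n$ converges in distribution in $C_0(\mathbb R)$ to a centered Gaussian element.*

*Proof.* The densities $p_i$ now lie in the Sobolev space $H^1$, with squared norm $\|h\|_2^2+\|h'\|_2^2$. This Hilbert space embeds continuously in $C_0(\mathbb R)$, and its norm is translation invariant. So the summands of $\mathbb H_n$ are bounded in $H^1$, and the central limit theorem holds for $n^{1/2}\mathbb H_n$ in $H^1$ and hence in $C_0(\mathbb R)$.

The functions $g'$ and $g''$ are convolutions of two square-integrable functions and therefore belong to $C_0(\mathbb R)$. So does $\dot g_\nu$: integration over $\varepsilon_q$ produces the convolution of $f'$ with a rescaling of $f(x)$ or $xf(x)$, and the remaining integrations mix its translates with integrable weights. Hence $R_2\in C_0(\mathbb R)$, and $n^{1/2}\mathbb L_n$ is tight in $C_0(\mathbb R)$. The bounds (3.3) and the argument following them apply unchanged to the norm of $C_0(\mathbb R)$. By (3.2) and Lemma 2, it remains to prove that $\|R_2\|_\infty=o_p(n^{-1/2})$.

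Write

$$R_2=(S-g_{\hat\vartheta})+(g_{\hat\vartheta}-g-\delta^\top\Lambda)-\mathbb H_n.$$

Each product $\prod_{l\neq i}a_l$ in (3.4) contains $a_0$ or $a_q$. The Fourier transform of the first bracket is therefore bounded by $CD(t)(|\varphi(t)|+|\varphi(\hat\vartheta_qt)|)$. For $1\le\nu\le q$, the derivative

$$\partial_{\tau_\nu}\mathcal Fg_\tau(t)=t\varphi'(\tau_\nu t)\prod_{i\ne\nu}\varphi(\tau_it)$$

contains the factor $\varphi(t)$ and one of the factors $t\varphi(\tau_qt)$ and $t\varphi'(\tau_qt)$. By (2.2) it is bounded by $C|\varphi(t)|$ on $\Theta$, and the same bound holds for $\mathcal Fg'(t)=-\iota t\mathcal Fg(t)$. The transform of the second bracket is thus bounded by $C|\delta||\varphi(t)|$. Altogether,

$$n^{1/2}|\mathcal FR_2(t)|\le C\big(1+n^{1/2}D(t)\big)U(t),$$

where

$$U(t)=(1+n^{1/2}|\delta|)|\varphi(t)|+|\varphi(\hat\vartheta_qt)|+n^{1/2}|\mathcal F\mathbb H_n(t)|.$$

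We have $f\in H^1$, and $n^{1/2}\mathbb H_n$ is bounded in probability in $H^1$. Plancherel's identity and (E) give $\int t^2U(t)^2\,dt=O_p(1)$. For $T\ge1$, the Cauchy–Schwarz inequality yields

$$n^{1/2}\int_{|t|>T}|\mathcal FR_2(t)|\,dt\le T^{-1/4}\zeta_n,\qquad\zeta_n^2=C\int t^2U(t)^2\,dt\int_{|t|>1}\frac{1+nD(t)^2}{|t|^{3/2}}\,dt .$$

Here $\zeta_n$ does not depend on $T$, and $\zeta_n=O_p(1)$ by Lemma 1. Fourier inversion now gives

$$2\pi n^{1/2}\|R_2\|_\infty\le2Tn^{1/2}\|R_2\|_1+T^{-1/4}\zeta_n .$$

Let $n\to\infty$, using Lemma 3, and then let $T\to\infty$. □

**Remark 2.** Theorem 2 contains Theorem 4 of SW. Their additional assumptions include fourth moments for $f$ and $k$, the weighted condition $\|Vf'\|_2<\infty$, three continuous and integrable derivatives of $k$, and $nb^{14/5}\to\infty$.

## 5. Gaussian limits and efficiency

Under the assumptions of Theorem 1 or 2, the sequence $n^{1/2}(\hat g-g)$ is tight in the corresponding space. A limit law requires more information about $\hat\vartheta$.

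**Corollary 1.** *Suppose that $\hat\vartheta=\vartheta+n^{-1}\sum_{j=1}^n\xi_j+o_p(n^{-1/2})$, where $\xi_j=\xi(\varepsilon_j,\varepsilon_{j-1},\dots)$ is square-integrable and $E(\xi_j\mid\mathcal A_{j-1})=0$. Then $n^{1/2}(\hat g-g)$ converges in distribution to a centered Gaussian element, in $L_1$ under the assumptions of Theorem 1 and in $C_0(\mathbb R)$ under those of Theorem 2.*

*Proof.* It suffices to consider the tight sequence $n^{1/2}\mathbb L_n$. Let $\lambda$ be a continuous linear functional. Up to $o_p(1)$, the variable $\lambda(n^{1/2}\mathbb L_n)$ is $n^{-1/2}$ times a sum of $n$ stationary, ergodic, square-integrable martingale differences. Such a sequence has a centered normal limit (Billingsley, 1961). Continuous linear functionals determine laws on a separable Banach space, so all subsequential limits are the same centered Gaussian law. □

For $f$ with finite Fisher information, Section 5 of SW calculates the efficient influence function for $g(x)$. Comparing it with the expansions, they conclude that $\hat g$ is efficient whenever $\hat\vartheta$ is. That comparison uses only the conclusions of their Theorems 3 and 4, which Theorems 1 and 2 above supply. We have not rederived the efficiency bound, nor the rates for $\hat f$ in their Theorems 1 and 2, which our proof does not use.
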